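# A square-root law for Bayesian robustness in hierarchical mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** In a hierarchical mixture model, consider all priors on the mixing distribution that give the first $d$ latent variables the same law as a reference prior. We ask how large $d$ must be for inference from $r$ observations to be robust over this class. We impose a summability condition on the kernel, which holds for exponential families on compact subsets of the interior of the natural parameter space. We also impose a condition on the reference prior, which holds for nondegenerate Dirichlet and Pitman–Yor mixtures. The critical order is then $\sqrt r$, with no logarithmic factor, even when the model is infinite dimensional. For bounded functionals of the density that are Lipschitz at scale $r^{-1/2}$, the largest posterior range has prior predictive mean of exact order $\min\{1,\sqrt r/d\}$. The integrated range of the marginal likelihood is $\exp\{-\Theta(d^2/r)\}$ for $C\sqrt r\le d\le cr$. The upper bounds come from a dimension-free moment matching inequality in which the prior may be chosen after seeing the data.

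**Keywords** Bayesian robustness analysis · Hierarchical mixture models · Generalized moment class · Moment matching · Prior elicitation

## 1 Introduction

A nonparametric prior cannot be elicited in full. Global robustness analysis therefore asks how far an inference can move among the priors that agree with what has been elicited; see Berger et al. (2000). For hierarchical mixtures, Betrò et al. (2006) let the law of the mixing distribution range over a generalized moment class, and identified the extreme posterior expectations with values of linear semi-infinite programs. Their theory evaluates the range for a given class and sample. It leaves aside how much must be elicited for the range to be small.

The constraints they suggest concern one observation or one latent variable. A natural continuation is to fix the joint law of $d$ latent variables. With $r$ observations, the order $d=r+1$ determines the prediction of the next one exactly. We ask how much smaller $d$ can be.

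Known results point in two directions. Owhadi et al. (2015) and Owhadi and Scovel (2016) showed that, on a continuous sample space, classes defined by finitely many marginals can be *brittle*: the posterior range can be as wide as the range of the quantity of interest. For binary variables, on the other hand, a square-root phenomenon goes back to Linial and Nisan (1990). The closest result to ours is that of Bogdanov et al. (2019). It implies that two Bernoulli mixtures with $d$ common moments give $r$ trials laws within total variation distance $O(r^{3/2})\exp\{-d^2/(1156r)\}$. Williamson (2026) sharpened and extended this for finite exchangeable binary sequences, again with a polynomial prefactor. These bounds compare two fixed laws on a binary alphabet. A robustness analysis of mixtures needs infinitely many parameters, and extremal priors that depend on the data.

The aim of this paper is to determine the critical order in that setting. Section 2 defines the range $\Delta_{d,r}$ of the marginal likelihood and the range $R_{d,r}$ of posterior expectations. The key result, Theorem 3.1, bounds the gap between the pointwise envelopes of mixtures on a countable alphabet, with no dependence on the number of letters. In Sect. 4, under a condition H1 on the kernel and a condition H2 on the reference prior, we prove that

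$$\mathbb E R_{d,r}\asymp\min\{1,\sqrt r/d\}\qquad\text{for all }d,r\ge1,$$

and we give two-sided bounds on $\Delta_{d,r}$. Thus beliefs about $d$ variables settle the inference from $o(d^2)$ observations, and no more. Section 5 verifies H1 for standard kernels on compact parameter sets. It also shows that for normal mixtures the worst-case critical order grows with the volume of the parameter set.

Several tools are borrowed. Moment matching through characteristic functions and Hermite expansions is standard; see Klivans and Meka (2013) and Wu and Yang (2020). We expand the *square root* of a Poisson likelihood, using the coherent state identity (Bargmann 1961). A related quadratic gain by spectral truncation occurs in quantum replication (Chiribella et al. 2013). The step that allows data-dependent priors is a partition of Gaussian space, whose cells are counted as in the proof of the dual Sudakov inequality (Ledoux and Talagrand 1991, Sect. 3.3).

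## 2 The problem

Let $\mathcal Y$ be a Borel subset of $\mathbb R^n$. Let $k(x;y)$ be a transition density with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space, and let $\mathcal S$ be a convex Borel set of probability measures on $\mathcal Y$. The model is

$$X_i\mid Y_i\overset{\rm ind}{\sim}k(\cdot;Y_i),\qquad Y_i\mid\tilde\pi\overset{\rm iid}{\sim}\tilde\pi,\qquad\tilde\pi\sim q\in\mathcal P(\mathcal S).$$

For a sample $x=(x_1,\dots,x_r)$, write

$$p(\cdot;\pi)=\int k(\cdot;y)\pi(dy),\qquad l(\pi;x)=\prod_{i=1}^rp(x_i;\pi),\qquad m_q(x)=\int l(\pi;x)q(d\pi).$$

The posterior expectation $E_q(g\mid x)=\int gl\,dq/m_q(x)$ is considered only when $0<m_q(x)<\infty$.

Fix a reference prior $q_0$. The class of order $d\ge1$ is

$$\Gamma_d=\Big\{q\in\mathcal P(\mathcal S):\int\prod_{i=1}^d\pi(A_i)\,q(d\pi)=\int\prod_{i=1}^d\pi(A_i)\,q_0(d\pi)\ \text{ for all Borel }A_i\Big\}.$$

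This is a generalized moment class with countably many constraints, and it fixes the law of $(Y_1,\dots,Y_d)$. If $\pi\mapsto p(\cdot;\pi)$ is injective on $\mathcal P(\mathcal Y)$, fixing the law of $(X_1,\dots,X_d)$ gives the same class. Indeed, the map is then injective on finite signed measures, and this can be applied to one coordinate at a time.

We measure robustness in two ways. The first is

$$\Delta_{d,r}=\int\Big\{\sup_{q\in\Gamma_d}m_q(x)-\inf_{q\in\Gamma_d}m_q(x)\Big\}\lambda^r(dx).$$

It bounds the expected range of the Bayes factor $m_q/m_{q_0}$. Here and below, $\mathbb E$ and the word "expected" refer to the prior predictive density $m_{q_0}$.

For the second, let $\mathcal G_r$ be the set of measurable $g:\mathcal S\to[0,1]$ such that

$$|g(\pi)-g(\pi')|\le\sqrt r\,\|p(\cdot;\pi)-p(\cdot;\pi')\|_{L^1(\lambda)},$$

and put

$$R_{d,r}(x)=\sup_{g\in\mathcal G_r}\Big\{\sup_{q\in\Gamma_d}E_q(g\mid x)-\inf_{q\in\Gamma_d}E_q(g\mid x)\Big\}.$$

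The class $\mathcal G_r$ contains, for instance, smoothed indicators of intervals of length $r^{-1/2}$ for $\int_Ap(\cdot;\pi)d\lambda$. Hence $R_{d,r}$ detects changes at the scale of a credible interval. Both $g$ and $q$ may depend on $x$.

Our upper bounds are proved for measurable majorants of these suprema, and our lower bounds for measurable minorants. Their measurability is therefore immaterial.

## 3 Some theory on priors with common moments

Let $\Theta$ be a convex, $\ell^1$-closed set of probability vectors $\theta=(\theta_1,\theta_2,\dots)$. Let $\mathcal Q$ be a nonempty family of probability measures on $\Theta$. For $z\in\mathbb N^s$, put $\theta_z=\theta_{z_1}\cdots\theta_{z_s}$ and

$$\operatorname{osc}(z)=\sup_{Q\in\mathcal Q}\int\theta_z\,dQ-\inf_{Q\in\mathcal Q}\int\theta_z\,dQ,\qquad D_s=\sum_{z\in\mathbb N^s}\operatorname{osc}(z).$$

Since $\theta_z=\sum_j\theta_z\theta_j$, the sequence $D_s$ is nondecreasing.

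**Theorem 3.1** *Suppose that the members of $\mathcal Q$ have the same moments up to order $d$, and that*

$$w:=\sup_{\theta\in\Theta}\sum_j\sqrt{\theta_j}<\infty .$$

*If $s\ge1$ and $d\ge100\,w\sqrt s$, then*

$$D_s\le50\exp\Big(-\frac{d^2}{1200\,w^2s}\Big).$$

*Proof* See Appendix B.

Always $w\ge1$. Finiteness of $w$ is a uniform version of the Borisov–Durst condition, which characterizes when all subsets of a countable set form a Donsker class (Dudley 1999, Sect. 7.3). The numerical constants have not been optimized.

## 4 Solving the robustness problem

We introduce the following conditions.

- **H1:** $k(x;y)=\sum_{j\ge1}b_j(y)\kappa_j(x)$, where the $b_j\ge0$ are measurable and the $\kappa_j$ are probability densities. Moreover, with $\theta_j(\pi)=\int b_j\,d\pi$,
$$w:=\sup_{\pi\in\mathcal S}\sum_j\sqrt{\theta_j(\pi)}<\infty .$$
- **H2:** $q_0$ is the law of $U\pi_1+(1-U)\pi_2$, for a random pair $\omega=(\pi_1,\pi_2)$ and a random $U\in[0,1]$. With positive probability, $p(\cdot;\pi_1)\ne p(\cdot;\pi_2)$ in $L^1(\lambda)$. For some $c_0>0$ and some compact interval $I\subset(0,1)$ of length $\ell>0$, the law of $U$ given $\omega$ dominates $c_0\,du$ on $I$.

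*Remark 1* H1 inserts a countable variable $Z_i$ between $Y_i$ and $X_i$. Clearly $w\le\sum_j(\sup b_j)^{1/2}$. For the Bernoulli kernel, $Z_i=X_i$ gives $w\le\sqrt2$. If $\mathcal Y=\mathbb N$ and $\int y^a d\pi\le K$ on $\mathcal S$ for some $a>1$, then $Z_i=Y_i$ gives $w^2\le K\sum_jj^{-a}$ for any kernel.

*Remark 2* Dirichlet and Pitman–Yor processes can be written as $U\delta_\xi+(1-U)\pi_2$, with $U,\xi,\pi_2$ independent and $U$ beta distributed (Sethuraman 1994; Pitman and Yor 1997). They satisfy H2 unless $k(\cdot;\xi)$ is almost surely one fixed density.

**Theorem 4.1**

*(i) Under H1, for every $q_0$ and all $d\ge100w\sqrt r$,*
$$\Delta_{d,r}\le50\exp\{-d^2/(1200w^2r)\}.$$

*(ii) Under H2 there are $c,C>0$, depending on $k$ and $q_0$, such that for $1\le d\le cr$ some $q\in\Gamma_d$ satisfies*
$$\Delta_{d,r}\ge\int|m_q-m_{q_0}|\,d\lambda^r\ge c\exp(-Cd^2/r).$$

**Theorem 4.2**

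*(i) Under H1, for every $q_0$ and all $d,r\ge1$, we have $\mathbb ER_{d,r}\le Cw^2\sqrt r/d$, with $C$ an absolute constant.*

*(ii) Under H2 there is $c>0$, depending on $k$ and $q_0$, such that $\mathbb ER_{d,r}\ge c\min\{1,\sqrt r/d\}$ for all $d,r\ge1$.*

The next statement follows at once.

**Corollary 4.1** *Assume H1 and H2, and let $d=d(r)$ with $r\to\infty$. Each of $\Delta_{d,r}\to0$ and $\mathbb ER_{d,r}\to0$ is equivalent to $d/\sqrt r\to\infty$.*

We prove the upper bounds first. Apply Sect. 3 to the closure of $\theta(\mathcal S)$ and to the images under $\theta$ of the priors in $\Gamma_d$. Taking the closure does not change $w$, by Fatou's lemma. The images have common moments up to order $d$, by the definition of $\Gamma_d$. For $s\ge0$, put

$$W_s(x)=\sum_{z\in\mathbb N^{r+s}}\operatorname{osc}(z)\prod_{i=1}^r\kappa_{z_i}(x_i),\qquad\text{so that}\qquad\int W_s\,d\lambda^r=D_{r+s}.$$

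Let $\phi$ be a bounded function on $\mathbb N^s$, and let $h(\pi)=\sum_{z}\phi(z)\theta_z(\pi)$. Expanding the likelihood by H1 gives, for $q,q'\in\Gamma_d$ with finite marginal densities at $x$,

$$\Big|\int hl\,dq-\int hl\,dq'\Big|\le\|\phi\|_\infty W_s(x).\tag{1}$$

*Proof of Theorem 4.1(i)* The same expansion gives $\sup_q m_q\le\inf_q m_q+W_0$. Integrate and apply Theorem 3.1. ∎

*Proof of Theorem 4.2(i)* Let $M$ be the largest integer with $150w2^M\sqrt r\le d$, and put $\varepsilon=19w2^{-M}$. Then $\varepsilon\le5700w^2\sqrt r/d$. Since $R_{d,r}\le1$, we may assume $\varepsilon\le1$, so that $M\ge0$.

Fix $g\in\mathcal G_r$. For a probability vector $\vartheta$, set

$$G(\vartheta)=\min\Big\{1,\ \inf_{\pi\in\mathcal S}\big(g(\pi)+\sqrt r\|\vartheta-\theta(\pi)\|_1\big)\Big\}.$$

This function is $\sqrt r$-Lipschitz with values in $[0,1]$. Also $G(\theta(\pi))=g(\pi)$, because $\|p(\cdot;\pi)-p(\cdot;\pi')\|_1\le\|\theta(\pi)-\theta(\pi')\|_1$.

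Draw an i.i.d. sequence from $\theta(\pi)$, and let $\hat\theta_i$ be the empirical distribution of its first $s_i=4^ir$ terms. By Minkowski's inequality,

$$\|G(\hat\theta_i)-g(\pi)\|_{L^2}\le\sqrt r\sum_j\sqrt{\theta_j(\pi)/s_i}\le w2^{-i}.$$

Put $\phi_0=G(\hat\theta_0)$ and $t_0=1$. For $1\le i\le M$, let $\phi_i$ be the increment $G(\hat\theta_i)-G(\hat\theta_{i-1})$ clipped to $[-t_i,t_i]$, where $t_i=w2^{-M}8^{M-i}$. The increment has $L^2$ norm at most $3w2^{-i}$. Clipping therefore changes its mean by at most

$$9w^24^{-i}/t_i=9w2^{-M}2^{i-M}.$$

Let $h_i(\pi)$ be the mean of $\phi_i$, and let $\tilde g=\sum_{i=0}^Mh_i$. Summing the errors gives $|g-\tilde g|\le\varepsilon$ on $\mathcal S$.

Take $q\in\Gamma_d$ and put $\mu=E_q(\tilde g\mid x)$. Then $|\mu|\le2$ and $\int(\tilde g-\mu)l\,dq=0$. By (1),

$$m_{q_0}(x)\,|E_{q_0}(\tilde g\mid x)-\mu|\le\sum_{i=0}^Mt_iW_{s_i}(x)+2W_0(x).$$

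The right-hand side depends on neither $g$ nor $q$. Consequently,

$$\mathbb ER_{d,r}\le4\varepsilon+2\sum_{i=0}^Mt_iD_{r+s_i}+4D_r .$$

Since $r+s_i\le2\cdot4^ir$, Theorem 3.1 gives $D_{r+s_i}\le50\exp(-9\cdot4^{M-i})$, and $D_r\le D_{r+s_0}$. Each of the three terms is thus at most an absolute multiple of $w2^{-M}$. ∎

*Remark 3* Let $h(\pi)$ be the probability of an event concerning $s$ further observations. It has the form used in (1), with $0\le\phi\le1$. Applying (1) to $\phi-E_q(h\mid x)$ shows that the predictive laws of these observations under $q$ and $q_0$ are within total variation distance $W_s(x)/m_{q_0}(x)$. This holds for all $q\in\Gamma_d$ at once, and the bound has mean at most $D_{r+s}$.

*Remark 4* There is also a frequentist consequence of H1. Let the data be i.i.d. from $p^*$, and let $r\epsilon_r^2\to\infty$. Suppose that $q_0$ gives mass at least $e^{-r\epsilon_r^2}$ to the set of $\pi$ for which the first two moments of $\log(p^*/p(\cdot;\pi))$ under $p^*$ are at most $\epsilon_r^2$. By Lemma 8.1 of Ghosal et al. (2000), $m_{q_0}(x)\ge e^{-3r\epsilon_r^2}\prod_ip^*(x_i)$ outside an event of probability at most $1/(r\epsilon_r^2)$. On the complement of that event, $W_s/m_{q_0}$ has $p^*$-integral at most $e^{3r\epsilon_r^2}D_{r+s}$. Hence $d\ge100wr\epsilon_r$ makes the Bayes factors, and the predictions of $r$ further observations, robust in $p^*$-probability.

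We turn to the lower bounds, and assume H2. The $\sigma$-field of the sample space is countably generated. So there are a set $A$ and $\delta>0$ such that, with $T(\pi)=\int_Ap(\cdot;\pi)d\lambda$, the event

$$F_0=\{|T(\pi_1)-T(\pi_2)|\ge\delta\}$$

has positive probability. Write $\pi^u=u\pi_1+(1-u)\pi_2$, and regard functions of $\pi$ as functions of $(\omega,u)$ through $\pi^u$. The measure

$$\nu(d\omega,du)=c_01_{F_0}(\omega)P(d\omega)\,1_I(u)\,du$$

is dominated by the law of $(\omega,U)$. Put $C_1=13/(\delta\ell)$, and let $c_1$ be the total mass of $\nu$ divided by $26$.

**Lemma 4.1** *Let $d'\ge d$ be an integer, and let $\Omega=C_1d'$. Let $F=\rho\cos\varphi$ on $[0,1]$, where $\rho\ge\rho_0>0$ is continuous, $\varphi$ is continuously differentiable and $\Omega\le\varphi'\le2\Omega$. There is a function $f(\omega,u)$ with $|f|\le1$ such that*

$$\int fF(T)\,d\nu\ge c_1\rho_0,\qquad\int_If(\omega,u)u^j\,du=0\quad(0\le j\le d',\ \text{a.e. }\omega\in F_0).$$

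*Moreover, the sum of $q_0$ and the image of $f\nu/2$ under $(\omega,u)\mapsto\pi^u$ is a prior $q\in\Gamma_d$ with $q_0/2\le q\le3q_0/2$.*

*Proof* Fix $\omega\in F_0$ and put $\Omega'=\Omega|T(\pi_1)-T(\pi_2)|$. The phase $\varphi(T(\pi^u))$ is monotone in $u$, with speed between $\Omega'$ and $2\Omega'$. Since $\Omega'\ell\ge13d'$, it runs on $I$ through $N$ complete periods of the cosine, where $N\ge2d'$ and $N\ge\Omega'\ell/13$.

A polynomial $v(u)$ of degree at most $d'$ keeps a constant sign on at least $N/2$ of these periods. On each of them, the part where $F(T)$ has the opposite sign contributes at least $\rho_0/\Omega'$ to $\int|F(T)-v|\,du$. Therefore $\int_I|F(T)-v|\,du\ge\rho_0\ell/26$.

It follows that $F(T)$ is at $L^1(\nu)$-distance at least $c_1\rho_0$ from the span of the functions $a(\omega)u^j$, with $a$ bounded and $j\le d'$. The Hahn–Banach theorem supplies $f$. Finally, $\prod_{i\le d}\pi^u(A_i)$ belongs to that span, so $q\in\Gamma_d$. ∎

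*Proof of Theorem 4.1(ii)* Suppose $C_1d\le r/2$, and choose $t\in(0,1)$ with $r\sin t=C_1d$. Write $\iota=\sqrt{-1}$. Given $\pi$, the statistic $\cos\{t\sum_i1_A(X_i)\}$ has mean

$$F(T)=\operatorname{Re}\zeta^r,\qquad\zeta=1-T+Te^{\iota t}.$$

We have $1\ge|\zeta|^2\ge1-\sin^2t\ge3/4$, and $\arg\zeta$ has derivative $\sin t/|\zeta|^2$ in $T$. So Lemma 4.1 applies with $d'=d$ and

$$\rho_0=(1-\sin^2t)^{r/2}\ge\exp(-C_1^2d^2/r).$$

The means of the statistic under $m_q$ and $m_{q_0}$ differ by at least $c_1\rho_0/2$. ∎

*Proof of Theorem 4.2(ii)* Let $d'=\max\{d,\lceil B\sqrt r\rceil\}$, with $B\ge1$ to be chosen. Apply Lemma 4.1 to $F(T)=\cos(\Omega T)$. With $\eta=\sqrt r/\Omega\le1/13$, the function $g=1/2+\eta F(T)$ belongs to $\mathcal G_r$.

Put $\phi(x)=E_{q_0}(F(T)\mid x)$, with $\phi=0$ where this is undefined. Then

$$m_q(x)\{E_q(g\mid x)-E_{q_0}(g\mid x)\}=\frac\eta2\int f\,\{F(T)-\phi(x)\}\,l\,d\nu .$$

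Integrate in $x$ and use $m_q\le3m_{q_0}/2$. This yields

$$3\,\mathbb ER_{d,r}\ge\eta\Big(c_1-\int fh\,d\nu\Big),\qquad h(\omega,u)=\int\phi(x)\,l(\pi^u;x)\,\lambda^r(dx).$$

For fixed $\omega$, the data are generated from $r$ Bernoulli$(u)$ labels, which have Fisher information $r/\{u(1-u)\}$. As $|\phi|\le1$, we get $|\partial_uh|\le[r/\{u(1-u)\}]^{1/2}$.

By Jackson's theorem, $h(\omega,\cdot)$ is uniformly within $C_I\sqrt r/d'\le C_I/B$ of a polynomial of degree at most $d'$ on $I$, where $C_I$ depends only on $I$. Since $f$ annihilates such polynomials, $|\int fh\,d\nu|\le26c_1C_I/B$. Taking $B=\max\{1,52C_I\}$ gives $\mathbb ER_{d,r}\ge c_1\eta/6$, as required. ∎

The last result of this section shows that the threshold $w\sqrt r$ in Theorem 4.1(i) has the right dependence on $w$. It applies, for instance, to directly observed data on $N$ letters, where $w=\sqrt N$.

**Proposition 4.1** *Suppose there are points $y_1,\dots,y_N$, with every $\delta_{y_j}\in\mathcal S$, and disjoint sets $A_j$ with $\int_{A_j}k(\cdot;y_j)d\lambda\ge3/4$. Let $2\le N\le10^{-6}r$ and $d\le\sqrt{rN}/1000$. Then there are $q_0$ and $q\in\Gamma_d$ such that $m_q$ and $m_{q_0}$ are at total variation distance at least $3/4$.*

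*Proof* Identify $\sum_jt_j\delta_{y_j}$ with a point $t$ of the simplex, and let $\mu(t)$ be the vector of the probabilities of $A_1,\dots,A_N$. Diagonal dominance gives $\|\mu(t)-\mu(t')\|_1\ge\|t-t'\|_1/2$. The empirical frequencies estimate $\mu(t)$ with mean $\ell^1$ error at most $\sqrt{N/r}$.

Take a maximal subset of the simplex with $\ell^1$ separation $\epsilon=32\sqrt{N/r}$. By Markov's inequality, each of its points is identified from the data with probability at least $7/8$. A volume comparison shows that it has at least $(2\epsilon)^{-(N-1)}$ points. This exceeds

$$(e+2ed/N)^{N-1}\ge\binom{d+N-1}{N-1},$$

and the right-hand side is the dimension of the polynomials of degree at most $d$ on the simplex. Some nonzero signed measure on these points therefore annihilates all such polynomials. Its normalized positive and negative parts are the required priors. ∎

## 5 Examples

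In both examples $\mathcal S=\mathcal P(\mathcal Y)$. Any expansion of $k$ into products of nonnegative functions of $y$ and of $x$ takes the form in H1 once the factors in $x$ are normalized.

*Example 1* ($\mathcal Y$ compact). Consider first an exponential family

$$k(x;y)=\exp\{\langle y,S(x)\rangle-\Lambda(y)\},$$

with $\mathcal Y$ a compact subset of the interior of the natural parameter space. Partition $\mathcal Y$ by finitely many cubes of a small side $\epsilon$. Partition the sample space according to the sign vector $\sigma$ of $S(x)$.

For a given cube and sign vector, let $y^\sigma$ be the vertex such that $0\le\sigma_i(y_i-y_i^\sigma)\le\epsilon$ throughout the cube. On this piece,

$$k(x;y)=\sum_{\beta\in\{0,1,\dots\}^n}\Big[e^{-\Lambda(y)}\prod_i|y_i-y_i^\sigma|^{\beta_i}\Big]\Big[e^{\langle y^\sigma,S(x)\rangle}\prod_i\frac{|S_i(x)|^{\beta_i}}{\beta_i!}\Big].$$

The second bracket has integral at most $(4\epsilon)^{-|\beta|}\exp\Lambda(y^\sigma+4\epsilon\sigma)$ over the piece, which is finite for small $\epsilon$. Hence the corresponding coefficient satisfies

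$$\sup_yb_\beta(y)\le C4^{-|\beta|},\tag{2}$$

and H1 holds by Remark 1. This covers normal location–scale, gamma and Poisson kernels.

Suppose instead that $k>0$ is a transition density for $y$ in a neighbourhood of $\mathcal Y$. Suppose also that the $y$-derivatives of $\log k$ of orders $1,\dots,2n+1$ are continuous in $y$ and bounded there, uniformly in $x$. Student location–scale and logistic location kernels are instances.

For $y_0\in\mathcal Y$, the function $u\mapsto k(x;y_0+\epsilon u)/k(x;y_0)-1$ has $C^{2n+1}$ norm $O(\epsilon)$ on $[-2,2]^n$. Multiply it by a fixed cutoff and expand it in a Fourier series. On $[-1,1]^n$ it then equals $\sum_jc_j(x)e_j(u)$, where the $e_j$ are sines and cosines. The coefficients satisfy $|c_j|\le\epsilon_j:=C\epsilon(1+|\tau_j|)^{-2n-1}$, where $\tau_j$ is the frequency. Thus $\sum_j\sqrt{\epsilon_j}<\infty$, and $\sum_j\epsilon_j\le1$ for small $\epsilon$. The identity

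$$\frac{k(x;y_0+\epsilon u)}{k(x;y_0)}=1-\sum_j\epsilon_j+\sum_j\sum_\pm\frac{\epsilon_j}2\{1\pm e_j(u)\}\{1\pm c_j(x)/\epsilon_j\}$$

gives a nonnegative expansion, with one constant term and with coefficients at most $2\epsilon_j$ otherwise. Finitely many such cubes cover $\mathcal Y$, so H1 holds.

For all these kernels, Corollary 4.1 applies to every Dirichlet or Pitman–Yor prior on $\mathcal Y$ that is nondegenerate in the sense of Remark 2.

*Example 2* ($\mathcal Y$ large or not compact). Let $k(\cdot;y)$ be the $N(y,I_n)$ density, and let $K_L=[-L,L]^n$ with $L\ge1$. Constants may depend on $n$.

Translate the expansion of Example 1 from $[0,1)^n$ to each cube $z+[0,1)^n$, $z\in\mathbb Z^n$. Let $\pi_z$ be the $\pi$-mass of that cube, and let $\bar b_j$ be the supremum of the $j$th coefficient. Then $\theta_{z,j}(\pi)\le\pi_z\bar b_j$. By (2), $\sum_j\bar b_j^{1/4}<\infty$.

If $\mathcal Y=K_L$, the Cauchy–Schwarz inequality gives $w\le CL^{n/2}$. Conversely, for large $L$, a lattice of fixed large spacing provides $N\asymp L^n$ points as in Proposition 4.1. So, for $L$ large and $L^n\le cr$, the order needed to make $\Delta_{d,r}$ small for every $q_0$ is $\sqrt{rL^n}$, up to constant factors.

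If $\mathcal Y=\mathbb R^n$, collapse all observations outside $K_L$ to a single point. This changes neither $\Gamma_d$ nor $m_q(x)$ for $x\in K_L^r$. Put

$$\epsilon_z=\sup_{y\in z+[0,1)^n}\int_{K_L}k(x;y)\,dx .$$

Restricting the expansion to $K_L$ gives $\theta_{z,j}(\pi)\le\pi_z\min\{\bar b_j,\epsilon_z\}$, and there is one extra term for the collapsed point. Therefore

$$w\le1+\sum_j\bar b_j^{1/4}\Big(\sum_z\epsilon_z^{1/2}\Big)^{1/2}\le CL^{n/2}.$$

By Theorem 4.1(i), every $q_0$ satisfies

$$\int_{K_L^r}\Big\{\sup_{\Gamma_d}m_q-\inf_{\Gamma_d}m_q\Big\}dx\le50\exp\{-cd^2/(rL^n)\}\qquad\text{for }d\ge C\sqrt{rL^n}.$$

For a Dirichlet process with a nondegenerate normal base measure, the sample lies in $K_L^r$ with probability tending to one when $L$ is a large multiple of $\sqrt{\log r}$. The Bayes factors then tend to one in probability, uniformly over $\Gamma_d$, as soon as $d\gg\sqrt r(\log r)^{n/4}$. By Theorem 4.1(ii), they fail to do so when $d=O(\sqrt r)$. We do not determine the exact order between these two bounds for this prior.

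## Appendix A

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$, and let $|\cdot|$ be the Euclidean norm. We use three standard facts.

First, suppose $\gamma(A)\ge1/2$. Then the complement of the open Euclidean $\rho$-neighbourhood of $A$ has measure at most $e^{-\rho^2/2}$ (Borell 1975).

Second, if $A$ is symmetric, then

$$\gamma(u+A)=e^{-|u|^2/2}\int_A\cosh\langle u,\xi\rangle\,d\gamma\ge e^{-|u|^2/2}\gamma(A).$$

Third, the orthonormal Hermite basis $(h_\alpha)$ of $L^2(\gamma)$ satisfies

$$\int e^{\iota\langle v,\xi\rangle}h_\alpha(\xi)\,\gamma(d\xi)=\iota^{|\alpha|}\psi_\alpha(v),\qquad\psi_\alpha(v):=e^{-|v|^2/2}\frac{v^\alpha}{\sqrt{\alpha!}}.\tag{3}$$

**Lemma A.1** *Let $\|\cdot\|\le|\cdot|$ be a norm on $\mathbb R^J$ with $\int\|\xi\|^2d\gamma\le1$, and let $t\ge4$. There are a Borel partition $B_0,B_1,\dots$ of $\mathbb R^J$ and points $u_0=0,u_1,\dots$ such that $\|\xi-u_i\|\le3t$ on $B_i$ and*

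$$\sum_{i\ge1}\gamma(B_i)^{1/2}\le3e^{-t^2/2}.$$

*Proof* For $i\ge1$, choose $u_i$ of least Euclidean norm subject to $\|u_i-u_j\|\ge2t$ for all $j<i$. The numbers $\rho_i=|u_i|$ are nondecreasing and tend to infinity, and $\rho_1\ge2t$. Put

$$B_i=\{\xi:\|\xi-u_i\|\le3t\}\setminus\bigcup_{j<i}B_j .$$

Every point with $|\xi|<\rho_i$ is within $\|\cdot\|$-distance $2t$ of some $u_j$ with $j<i$. Thus $\bigcup_{j<i}B_j$ contains the open Euclidean $\rho_i$-neighbourhood of $\{\|\xi\|\le t\}$, a set of measure at least $1/2$. It follows that the cells cover the space and that $\gamma(B_i)\le e^{-\rho_i^2/2}$.

The sets $(\sqrt2/t)u_j+\{\|\xi\|<\sqrt2\}$, for $0\le j\le i$, are disjoint. Each has measure at least $\frac12e^{-\rho_i^2/t^2}$. Hence $e^{-\rho_i^2/t^2}\le2/(i+1)$. For $i\ge1$ we obtain

$$\gamma(B_i)^{1/2}\le e^{-\rho_i^2/8}e^{-\rho_i^2/8}\le e^{-t^2/2}\Big(\frac2{i+1}\Big)^{t^2/8}\le\frac{4e^{-t^2/2}}{(i+1)^2}.$$

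Summing over $i$ completes the proof. ∎

## Appendix B

*Proof of Theorem 3.1* We may assume $d<s$, since otherwise $D_s=0$. We reduce to a finite alphabet (Step 1) and to Poisson sampling (Step 2). On each cell of Lemma A.1, the integrand in (3) is then written as a phase times an approximate polynomial (Step 3). The phases disappear on taking moduli, and only the common moments remain (Step 4).

**Step 1** *We may assume that there are $J<\infty$ coordinates and numbers $a_j>0$ with*

$$\sum_ja_j=w,\qquad\sum_j\theta_j/a_j\le w\quad\text{for all }\theta\in\Theta.\tag{4}$$

Merge the coordinates $j\ge J$ into one, and take the closure of the image of $\Theta$. This preserves convexity and the agreement of moments, and it does not increase $w$. It leaves $\operatorname{osc}(z)$ unchanged when all $z_i<J$. By monotone convergence, it suffices to treat finite $J$ and compact $\Theta$. We discard the coordinates that vanish identically.

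Let $\theta^*$ maximize $\sum_j\sqrt{\theta_j}$ over $\Theta$. All its coordinates are positive, because the square root has infinite slope at zero. With $a_j=\sqrt{\theta_j^*}$, the first-order condition $\sum_j(\theta_j-\theta_j^*)/a_j\le0$ gives (4).

**Step 2** *Poisson sampling.*

For $\theta\sim Q$, put $v_j=\pm\sqrt{s\theta_j}$ with independent fair signs, and let $\tilde Q$ be the law of $v$. The laws $\tilde Q$ have common moments up to order $2d$. Indeed, a monomial either has an odd exponent and mean zero, or is a multiple of a monomial in $\theta$ of degree at most $d$.

We have $\psi_\alpha(v)^2=e^{-s}s^{|\alpha|}\theta^\alpha/\alpha!$. Grouping sequences by their counts $\alpha$ gives

$$\Sigma:=\sum_\alpha\Big\{\sup_Q\|\psi_\alpha\|^2_{L^2(\tilde Q)}-\inf_Q\|\psi_\alpha\|^2_{L^2(\tilde Q)}\Big\}=\sum_{m\ge0}e^{-s}\frac{s^m}{m!}D_m\ge\frac{D_s}2 .\tag{5}$$

The inequality holds because $D_m$ is nondecreasing and a Poisson law with integer mean $s$ has median $s$.

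**Step 3** *Expansion on the cells.*

Let $\|\xi\|^2=w^{-1}\sum_ja_j\xi_j^2$. This Hilbert norm satisfies the assumptions of Lemma A.1. Let $V$ be the set of all the vectors $v$ arising in Step 2 as $\theta$ ranges over $\Theta$. By (4),

$$|\langle v,\xi\rangle|\le w\sqrt s\,\|\xi\|\qquad(v\in V).\tag{6}$$

Apply Lemma A.1 with $t=d/(24w\sqrt s)\ge4$. Then $|\langle v,\xi-u_i\rangle|\le d/8$ on $B_i$. Moreover,

$$\sum_{m>d}\frac{(d/8)^m}{m!}\le\sum_{m>d}(e/8)^m\le e^{-d}\le e^{-t^2/2},\tag{7}$$

where the last inequality uses $d<s$ and $w\ge1$.

By (3),

$$\iota^{|\alpha|}\psi_\alpha(v)=\sum_{i\ge0}e^{\iota\langle v,u_i\rangle}\{P_{i\alpha}(v)+E_{i\alpha}(v)\},\tag{8}$$

where

$$P_{i\alpha}(v)=\sum_{m\le d}\frac{\iota^m}{m!}\int_{B_i}\langle v,\xi-u_i\rangle^mh_\alpha(\xi)\,\gamma(d\xi)$$

and $E_{i\alpha}(v)$ is the corresponding sum over $m>d$.

The polynomial $|P_{i\alpha}|^2$ has degree at most $2d$. By Step 2, the number $p_{i\alpha}=\|P_{i\alpha}\|_{L^2(\tilde Q)}$ therefore does not depend on $Q$. By (7), the truncated exponential has modulus at most $1+e^{-d}$ on $B_i$. Parseval's identity, followed by integration in $v$, gives

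$$\Big(\sum_\alpha p_{i\alpha}^2\Big)^{1/2}\le(1+e^{-d})\,\gamma(B_i)^{1/2}.\tag{9}$$

For the remainder we need a bound with the supremum over $v$ inside the sum. Put

$$\epsilon_{i\alpha}=\sup_{v\in V}|E_{i\alpha}(v)|,\qquad T_{im\alpha}=\int_{B_i}(\xi-u_i)^{\otimes m}h_\alpha(\xi)\,\gamma(d\xi),$$

and give tensors the Hilbert norm induced by $\|\cdot\|$. By (6),

$$\epsilon_{i\alpha}\le\sum_{m>d}\frac{(w\sqrt s)^m}{m!}\|T_{im\alpha}\|.$$

Parseval's identity for Hilbert-valued functions yields

$$\sum_\alpha\|T_{im\alpha}\|^2=\int_{B_i}\|\xi-u_i\|^{2m}d\gamma\le(3t)^{2m}\gamma(B_i).$$

Since $3tw\sqrt s=d/8$, Minkowski's inequality and (7) give

$$\Big(\sum_\alpha\epsilon_{i\alpha}^2\Big)^{1/2}\le e^{-d}\gamma(B_i)^{1/2}.\tag{10}$$

**Step 4** *The envelopes.*

Apply the triangle inequality in $L^2(\tilde Q)$ to (8). For every $Q\in\mathcal Q$,

$$\big|\,\|\psi_\alpha\|_{L^2(\tilde Q)}-p_{0\alpha}\big|\le\delta_\alpha:=\epsilon_{0\alpha}+\sum_{i\ge1}(p_{i\alpha}+\epsilon_{i\alpha}).$$

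Neither $p_{0\alpha}$ nor $\delta_\alpha$ depends on $Q$. The $\alpha$th term of $\Sigma$ is therefore at most $4p_{0\alpha}\delta_\alpha+\delta_\alpha^2$.

By (7), (9), (10) and Lemma A.1,

$$\Big(\sum_\alpha\delta_\alpha^2\Big)^{1/2}\le e^{-d}+3(1+2e^{-d})e^{-t^2/2}\le5e^{-t^2/2}.$$

The Cauchy–Schwarz inequality and (9) now give

$$\Sigma\le20(1+e^{-d})e^{-t^2/2}+25e^{-t^2}\le21e^{-t^2/2}.$$

By (5), $D_s\le42\exp\{-d^2/(1152w^2s)\}$, which proves the theorem. ∎
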